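# A general convergence criterion for the simplified modulus-based matrix splitting method, sharp in the worst case for scalar parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a criterion for global linear convergence of the simplified modulus-based matrix splitting iteration for complementarity problems with a Lipschitz nonlinear term. It contains the spectral radius and norm conditions of Fang (2024), yields unique solvability instead of assuming it, and covers some iterations that are nonexpansive in no norm. For a scalar parameter matrix and a splitting matrix with positive definite symmetric part, it gives an explicit threshold for the Lipschitz constant, which is best possible in the worst case. If the splitting matrix is also symmetric, we determine the exact worst-case convergence region and convergence factor, and a parameter that minimizes this factor.

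**Keywords:** nonlinear complementarity; modulus-based iteration; matrix splitting; convergence factor; optimal parameter

**Mathematics Subject Classification:** 65F10, 65K15, 90C33

## 1. Introduction

Given $A\in R^{n\times n}$ and a Lipschitz map $\varphi:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for $z\in R^n$ such that

$$z\ge0,\qquad w=Az+\varphi(z)\ge0,\qquad z^{\mathrm T}w=0. \tag{1.1}$$

A constant $\varphi=q$ gives the linear complementarity problem (LCP).

Bai [1] introduced the modulus-based matrix splitting (MMS) method for the LCP, and it was carried over to (1.1) in [2, 3]. Wu and Li [4] found a variant without an auxiliary vector. Fang [5] extended that variant to (1.1) under the name simplified MMS (SMMS) method. It uses a splitting $A=F-G$ and a positive diagonal matrix $\Phi$.

For componentwise $\varphi$, and assuming a unique solution, Fang proved convergence under any of four conditions, two on spectral radii and two on norms [5, Theorems 3.1 and 3.2]. These conditions make each step a contraction. The same approach underlies [1] and recent results for related methods, such as [6, Theorem 4.1]; see [7] for a survey.

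Here we also compare the iterates with one another, and no contraction is needed. Theorem 3.1 is a criterion for general $F$ and $\Phi$ that contains all four conditions of [5]. For $\Phi=\phi I$ and $F+F^{\mathrm T}$ positive definite, Theorem 3.2 gives the exact worst-case threshold for the Lipschitz constant $\tau$ of $Gz-\varphi(z)$.

For symmetric $F$ with extreme eigenvalues $\lambda_1\le\lambda_n$ and $0<\tau<\lambda_1$, Theorems 3.3–3.5 compare with [5, Theorem 3.3] as follows.

| | [5] | This paper |
|---|---|---|
| Convergence region | $\phi>\frac{\lambda_n-\lambda_1}{2}+\tau$, sufficient | $\phi>\tau\frac{\lambda_1+\lambda_n}{2\sqrt{\lambda_1\lambda_n}}$, exact in the worst case |
| Convergence factor | upper bound | exact worst-case value |
| Parameter | quasi-optimal, $\frac{\lambda_1+\lambda_n}{2}$ | worst-case optimal, $\sim\sqrt{(\lambda_1-\frac34\tau)\lambda_n}$ as $\lambda_n\to\infty$ |

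Our tools come from control theory. Lemma 2.1 is a version of the stability theorem of Megretski and Rantzer [8], with symmetric multipliers of Zames–Falb type [9, 10] and exponential weights as in [11, 12]. For linear perturbations, the existence of a scaling at each fixed frequency is the two-block case of Doyle's theory [13]. Nonlinear maps allow only special dependence of the scaling on the frequency. The new step, Lemma 2.2, shows that this restriction costs nothing for the present iteration.

Section 2 describes the method and proves the two lemmas. Section 3 contains the convergence results, and Section 4 gives two examples.

## 2. The SMMS iteration method

We write $\|\cdot\|$ for the 2-norm, $|\cdot|$ for the entrywise modulus and $\rho(\cdot)$ for the spectral radius. For a real symmetric positive definite (SPD) matrix $P$, we put $\|x\|_P^2=x^*Px$. Real quadratic forms are extended to complex vectors as Hermitian forms. Throughout,

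$$M=\Phi+F,\qquad N=\Phi-F,\qquad E(z)=Gz-\varphi(z).$$

Problem (1.1) is equivalent to $\Phi z+w=|\Phi z-w|$, that is, to $Mz-E(z)=|Nz+E(z)|$. For nonsingular $M$ this leads to the following method.

**The SMMS iteration method [4, 5].** Choose $z^{(0)}\in R^n$ and compute

$$z^{(k+1)}=T(z^{(k)}),\qquad T(z)=M^{-1}\big(E(z)+|Nz+E(z)|\big). \tag{2.1}$$

The fixed points of $T$ are the solutions of (1.1). We call the method *globally linearly convergent* if (1.1) has exactly one solution $z^{(*)}$ and there are $c>0$ and $0<r<1$ with

$$\|z^{(k)}-z^{(*)}\|\le c\,r^k\|z^{(0)}-z^{(*)}\|\quad\text{for all } z^{(0)} \text{ and } k. \tag{2.2}$$

Let $0<r\le1$. A *multiplier* on the circle $|\mu|=r$ is a function

$$m(\mu)=c_0+\sum_{j\ge1}c_j|\mu^j-1|^2,\qquad c_0>0,\quad c_j\ge0,\quad \sum_j c_j<\infty .$$

A quotient of two multipliers is called *admissible*. Positive multiples and reciprocals of admissible functions are admissible.

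**Lemma 2.1.** *Let $T_s,Y_s:R^n\to R^n$, $0\le s\le1$, be Lipschitz maps that vanish at $0$. Let $\Pi_1,\Pi_2$ be quadratic forms on $R^{3n}$, and let $0<r\le1$. Suppose that:*

*(a) $\|T_sx-T_{s'}x\|\le c|s-s'|\,\|x\|$ for a constant $c$, and $\|T_0x\|_P\le r_0\|x\|_P$ for an SPD matrix $P$ and some $r_0<r$;*

*(b) $\Pi_i(x-x',\,T_sx-T_sx',\,Y_sx-Y_sx')\le0$ for all $x,x',s$ and $i=1,2$;*

*(c) for some admissible $h$, we have $(\Pi_1+h(\mu)\Pi_2)(x,\mu x,v)>0$ whenever $|\mu|=r$ and $0\ne(x,v)\in C^{2n}$.*

*Then there are $c'>0$ and $r'<r$ such that $\|T_1^kx\|\le c'(r')^k\|x\|$ for all $x$ and $k$.*

*Proof.* Write $h=m_2/m_1$ with multipliers $m_1,m_2$. By (c), compactness of the circle and Young's inequality, there are $\varepsilon>0$ and $C>1$ such that

$$(m_1\Pi_1+m_2\Pi_2)(x,\mu x-d,v)\ge\varepsilon\big(\|x\|^2-C^2\|d\|^2\big) \tag{2.3}$$

for all complex $x,d,v$ and $|\mu|=r$. For a two-sided sequence put

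$$[x]^2=\sum_kr^{-2k}\|x_k\|^2,\qquad \hat x(\mu)=\sum_kx_k\mu^{-k},\qquad \mu=re^{it}.$$

Let $x$ be real with $[x]<\infty$, and set $d_k=x_{k+1}-T_sx_k$ and $\zeta_k=(x_k,T_sx_k,Y_sx_k)$. By (b), $\Pi_i(\zeta_k)\le0$ and $\Pi_i(\zeta_{k+j}-\zeta_k)\le0$. Multiplying by $r^{-2k}$, summing over $k$ and using Parseval's identity gives

$$\int_0^{2\pi}\Pi_i(\hat\zeta)\,dt\le0,\qquad \int_0^{2\pi}|\mu^j-1|^2\,\Pi_i(\hat\zeta)\,dt\le0 .$$

Hence $\int m_i\Pi_i(\hat\zeta)\,dt\le0$. The second component of $\hat\zeta$ is $\mu\hat x-\hat d$, so (2.3) yields

$$[x]\le C[d]. \tag{2.4}$$

Call $s$ *good* if, for each $d$ with $[d]<\infty$ and $d_k=0$ for $k<0$, the sequence defined by $x_k=0$ for $k\le0$ and $x_{k+1}=T_sx_k+d_k$ satisfies $[x]<\infty$. By (a), $0$ is good.

Suppose that $s$ is good and $Cc|s-s'|\le\frac12$. Let $x$ be generated by $T_{s'}$ and $d$, and let $x^L$ be its truncation to $k\le L$. Up to index $L$, the same sequence is generated by $T_s$ and the input that equals $d_k+T_{s'}x_k-T_sx_k$ for $k\le L$ and vanishes afterwards. Thus (2.4) gives $[x^L]\le C[d]+\frac12[x^L]$. Letting $L\to\infty$ shows that $s'$ is good. After finitely many such steps, $1$ is good.

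Now take $s=1$ and an input supported at $k=0$. By (2.4), $\sum_{j\ge0}r^{-2j}\|T_1^jx\|^2\le C^2\|x\|^2$ for every $x\in R^n$. Let $S_k$ be the part of this sum with $j\ge k$. Applying the estimate to $T_1^kx$ gives $S_k\le C^2(S_k-S_{k+1})$. The conclusion follows with $r'=r\sqrt{1-C^{-2}}$. □

**Lemma 2.2.** *Let $S,Q,B_0,B_1$ be real $n\times n$ matrices, with $S$ symmetric and $Q$ SPD. Suppose that*

$$x^*Sx>2\|x\|_Q\,\|(\mu B_1+B_0)x\|\qquad(0\ne x\in C^n,\ |\mu|=1).$$

*Then there is an admissible function $h$ on the unit circle such that, for the same $x$ and $\mu$,*

$$x^*Sx>h(\mu)\|x\|_Q^2+h(\mu)^{-1}\|(\mu B_1+B_0)x\|^2. \tag{2.5}$$

*Proof.* We regard functions of $\mu=e^{it}$ as functions of $t$. Let $\Sigma=\{x\in C^n:\|x\|_Q=1\}$ and $B(t)=e^{it}B_1+B_0$. By compactness there is $\eta\in(0,1)$ such that

$$a(x):=\tfrac\eta2\,x^*Sx>\|B(t)x\|\qquad(x\in\Sigma,\ t\in R).$$

Define

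$$f(x,t)=\sqrt{a(x)^2-\|B(t)x\|^2}>0,\qquad h(t)=\min_{x\in\Sigma}\big(a(x)+f(x,t)\big).$$

*Step 1: $h$ satisfies (2.5).* This is Duffin's root separation for overdamped pencils [14], and we include the argument. Fix $t$ and put $L(y)=y^2Q-\eta yS+B^*B$. For $x\in\Sigma$, the polynomial $x^*L(y)x$ has the distinct roots $a\pm f$. Let $x_1$ attain the minimum that defines $h$.

Suppose that $a-f>h$ somewhere on $\Sigma$. Since $a-f<h$ at $x_1$ and $\Sigma$ is connected, $a-f=h$ at some $x_2\in\Sigma$. Then

$$x_1^*L(h)x_1=x_2^*L(h)x_2=0,\qquad x_1^*L'(h)x_1>0>x_2^*L'(h)x_2 .$$

In particular, $x_1$ and $x_2$ are linearly independent. Multiply $x_2$ by a unimodular number so that $\operatorname{Re}x_1^*L(h)x_2=0$. Then $x^*L(h)x$ vanishes on the segment from $x_1$ to $x_2$, and $x^*L'(h)x$ vanishes at some point of it. This gives a double root, which is impossible.

Hence $a-f\le h\le a+f$ on $\Sigma$, so $L(h)$ is negative semidefinite. As $\eta<1$, (2.5) follows.

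*Step 2: $h$ varies slowly.* Conjugating $x$ shows that $h$ is even. With $a_0=\min_\Sigma a$, we have $a_0\le h\le2a_0$.

For fixed $x$, $f^2$ is a trigonometric polynomial of degree at most one with values in $(0,a^2]$. Therefore

$$f=\Big\|\Big(b_1\cos\tfrac{t-t_0}{2},\ b_2\sin\tfrac{t-t_0}{2}\Big)\Big\|$$

for some $t_0$ and $0<b_2\le b_1\le a$. Thus $|\partial f/\partial t|\le a/2$, and $\log(a+f)$ is $\frac12$-Lipschitz in $t$. The minimum $\log h$ has the same property, so $|h'|\le h/2$ almost everywhere.

*Step 3: the mean of $h$ dominates its other Fourier coefficients.* Write $h=\sum_jh_je^{ijt}$, where $h_j=h_{-j}$ is real. We use the normalized $L^2$ norm. Averaging $(h-a_0)(2a_0-h)\ge0$ gives

$$\|h\|_{L^2}^2\le3a_0h_0-2a_0^2\le\tfrac98h_0^2 .$$

By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_{j\ne0}|h_j|\le\frac{\pi}{\sqrt3}\|h'\|_{L^2}\le\frac{\pi}{2\sqrt3}\|h\|_{L^2}\le\sqrt{\frac{3\pi^2}{32}}\;h_0<h_0 .$$

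*Step 4: $h$ is admissible.* Let $\mathcal P$ be the set of absolutely convergent cosine series with nonnegative coefficients. It is closed under sums and products. If $k=\sum_{j\ge0}k_j\cos jt\in\mathcal P$ and $k(0)<1$, then

$$1-k(t)=1-k(0)+\tfrac12\sum_{j\ge1}k_j|e^{ijt}-1|^2$$

is a multiplier.

By Step 3, $h/h_0=1+k_+-k_-$ with $k_\pm\in\mathcal P$ and $k_+(0)+k_-(0)<1$. The geometric series shows that $(1-k_-)^{-1}\in\mathcal P$. Hence

$$m_1=1-\frac{k_+}{1-k_-},\qquad m_2=1-\Big(k_-+\frac{k_+^2}{1-k_-}\Big)$$

are multipliers, since each subtracted function lies in $\mathcal P$ and is less than $1$ at $t=0$. Finally,

$$\frac{m_2}{m_1}=\frac{(1-k_-)^2-k_+^2}{1-k_--k_+}=\frac h{h_0}.\qquad\square$$

## 3. Convergence analysis

We begin with general $F$ and $\Phi$, and then turn to scalar $\Phi$ and symmetric $F$. Write the map in (2.1) as

$$MT(z)=g(z)+J\big(Kz+g(z)\big), \tag{3.1}$$

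where $K\in R^{n\times n}$ and, for some SPD matrices $W,V,Q$, the maps $J,g:R^n\to R^n$ satisfy

$$\|J(u)-J(u')\|_W\le\|u-u'\|_W,\qquad \|g(z)-g(z')\|_V\le\|z-z'\|_Q . \tag{3.2}$$

The *natural representation* is $g=E$, $K=N$, $J=|\cdot|$, with any positive diagonal $W$.

**Theorem 3.1.** *Let $M$ be nonsingular, and let (3.1) and (3.2) hold. If*

$$\|Mx\|_W^2-\|Kx\|_W^2>2\|x\|_Q\,\|W(\mu M+K)x\|_{V^{-1}} \tag{3.3}$$

*for all $0\ne x\in C^n$ and $|\mu|=1$, then (1.1) has a unique solution and the SMMS method is globally linearly convergent.*

*Proof.* Apply Lemma 2.2 with $S=M^{\mathrm T}WM-K^{\mathrm T}WK$, $B_1=V^{-1/2}WM$ and $B_0=V^{-1/2}WK$. For $r=1$ we obtain an admissible $h$ such that

$$r^2\|Mx\|_W^2-\|Kx\|_W^2-h\|x\|_Q^2-h^{-1}\|p\|_{V^{-1}}^2>0,\qquad p=W(\mu M+K)x, \tag{3.4}$$

for $x\ne0$ and $|\mu|=r$. Define

$$\Pi_1(x,y,v)=\|My-v\|_W^2-\|Kx+v\|_W^2,\qquad \Pi_2(x,y,v)=\|v\|_V^2-\|x\|_Q^2 .$$

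Then $(\Pi_1+h\Pi_2)(x,\mu x,v)$ equals the left side of (3.4) plus $h\|v-h^{-1}V^{-1}p\|_V^2$. So condition (c) of Lemma 2.1 holds.

By (3.1) and (3.2), both forms are nonpositive at $(z-z',\,Tz-Tz',\,g(z)-g(z'))$. Inequality (2.3), which uses only (c), gives at $\mu=1$

$$\|z-z'\|\le C\|(z-Tz)-(z'-Tz')\|.$$

Thus the continuous map $I-T$ is injective and has closed range. Its range is open by invariance of domain, so it is bijective. Hence $T$ has exactly one fixed point $z^{(*)}$.

Put $u^{(*)}=Kz^{(*)}+g(z^{(*)})$ and

$$Y_sx=s\big(g(z^{(*)}+x)-g(z^{(*)})\big),$$

$$T_sx=M^{-1}\big(Y_sx+J(u^{(*)}+Kx+Y_sx)-J(u^{(*)})\big).$$

Condition (b) and the first part of (a) follow from (3.2). By (3.4), $\|MT_0x\|_W\le\|Kx\|_W\le r_0\|Mx\|_W$ for some $r_0<r$, which is the second part of (a). Since $T_1x=T(z^{(*)}+x)-z^{(*)}$, Lemma 2.1 completes the proof. □

**Remark 3.1.** The last paragraph applies to every $r\le1$. If $T$ has a fixed point and (3.4) holds with an admissible $h$ on $|\mu|=r<1$, then (2.2) holds with this $r$.

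In [5], $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^{\mathrm T}$ with $|\varphi_i'|\le\bar\psi_i$. Convergence is proved there when one of the following numbers is less than $1$:

$$\begin{aligned}
\delta_1&=\rho\big(|M^{-1}|\sup_\Psi(|G-\Psi|+|A-\Phi+\Psi|)\big),\\
\delta_2&=\rho\big(|M^{-1}|(|N|+2\sup_\Psi|G-\Psi|)\big),\\
\sigma_1&=\|M^{-1}\|\sup_\Psi(\|G-\Psi\|+\|A-\Phi+\Psi\|),\\
\sigma_2&=\|M^{-1}\|(\|N\|+2\sup_\Psi\|G-\Psi\|).
\end{aligned}$$

Here $\Psi$ runs over the diagonal matrices with $|\psi_{ii}|\le\bar\psi_i$. The other convergence theorems of [5] are deduced from these conditions.

**Proposition 3.1.** *In the setting just described, the hypotheses of Theorem 3.1 hold*

*(i) with the natural representation, if $\sigma_2<1$ or $\delta_2<1$;*

*(ii) with $g=0$, if $\sigma_1<1$ or $\delta_1<1$, and more generally if $T$ is a contraction in some norm $\|\cdot\|_P$.*

*Proof.* (i) By the mean value theorem, $E(z)-E(z')=(G-\Psi)(z-z')$ for some $\Psi$. If $\sigma_2<1$, then $E$ has a Lipschitz constant $\tau>0$ with $\|Mx\|-\|Nx\|>2\tau\|x\|$ for $x\ne0$. Multiplying by $\|Mx\|+\|Nx\|\ge\|(\mu M+N)x\|$ gives (3.3) with $W=V=I$ and $Q=\tau^2I$.

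If $\delta_2<1$, choose $C_1>|N||M^{-1}|$ and $C_2>(\sup_\Psi|G-\Psi|)|M^{-1}|$, entrywise, with $\rho(C_1+2C_2)=1$. Let $\xi,\zeta>0$ be right and left Perron vectors of $C_1+2C_2$. Put $\theta_i=(C_1\xi)_i/\xi_i\in(0,1)$ and $\omega_i=|(Mx)_i|^2/\xi_i$, and define

$$W=\operatorname{diag}\frac{2\zeta_i}{(1+\theta_i)\xi_i},\qquad V=\operatorname{diag}\frac{4\zeta_i}{(1-\theta_i)\xi_i},\qquad \|x\|_Q^2=2\zeta^{\mathrm T}C_2\omega .$$

For $x=z-z'$, the Cauchy–Schwarz inequality gives $|E(z)-E(z')|_i^2\le\frac12(1-\theta_i)\xi_i(C_2\omega)_i$, which implies (3.2). Likewise, $|Nx|_i^2<\theta_i\xi_i(C_1\omega)_i$ for complex $x\ne0$. Since $|(\mu M+N)x|_i^2\le(1+\theta_i)(|Mx|_i^2+|Nx|_i^2/\theta_i)$, we obtain

$$\begin{aligned}
\|Mx\|_W^2-\|Nx\|_W^2-\|W(\mu M+N)x\|_{V^{-1}}^2
&\ge\sum_i\frac{\zeta_i}{\xi_i}\Big(|Mx|_i^2-\frac{|Nx|_i^2}{\theta_i}\Big)\\
&>\zeta^{\mathrm T}(I-C_1)\omega=\|x\|_Q^2 .
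\end{aligned}$$

The arithmetic–geometric mean inequality now gives (3.3).

(ii) If $\sigma_1<1$, the mean value theorem shows that $T$ contracts the 2-norm. If $\delta_1<1$, it gives $|Tz-Tz'|\le B|z-z'|$ for a positive matrix $B$ with $\rho(B)<1$. By the Cauchy–Schwarz inequality, $T$ then contracts $\|\cdot\|_P$ with $P=\operatorname{diag}(\zeta_i/\xi_i)$, where $\xi,\zeta$ are now the Perron vectors of $B$.

Given a contraction constant $\delta\in(0,1)$ for $\|\cdot\|_P$, take $g=0$, $K=\delta M$, $J(u)=MT(K^{-1}u)$ and $W=M^{-\mathrm T}PM^{-1}$. Then (3.1)–(3.3) hold with $V=I$ and $Q=\varepsilon I$ for small $\varepsilon>0$. □

The case $g=0$ is only the contraction principle. The gains below come from the natural representation.

From now on, $\Phi=\phi I$ with $\phi>0$, and $H=(F+F^{\mathrm T})/2$ is positive definite. We have

$$\|Mx\|^2-\|Nx\|^2=4\phi\,x^*Hx,\qquad e^{2i\theta}M+N=2e^{i\theta}(\phi\cos\theta\,I+i\sin\theta\,F). \tag{3.5}$$

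Define

$$\tau_*(F,\phi)=\min_{x\in C^n,\ \|x\|=1,\ \theta\in R}\ \frac{\phi\,x^*Hx}{\|(\phi\cos\theta\,I+i\sin\theta\,F)x\|}. \tag{3.6}$$

The denominator does not vanish, by (3.5). Taking $\theta=0$ shows that $0<\tau_*\le\lambda_{\min}(H)$. The next lemma supplies all our lower bounds.

**Lemma 3.1.** *Let $|\mu|\le1$ and $x,v\in C^n$ with $\|x\|=1$. Suppose that*

$$p=(\mu M+N)x\quad\text{and}\quad u=(\mu M-N)x-2v$$

*satisfy $p^*u=0$. Then there is an LCP of order $2n$ with a splitting $\tilde A=\tilde F-\tilde G$ such that $\tilde F$ is orthogonally similar to $F\oplus F$, $\|\tilde G\|=\|v\|$, and some solution $z^{(*)}$ and some SMMS sequence satisfy $\|z^{(k)}-z^{(*)}\|=\varepsilon|\mu|^k$ with $\varepsilon>0$.*

*Proof.* For $a\in C^n$ put $\tilde a=(a,ia)\in C^{2n}$. Then $\tilde a^{\mathrm T}\tilde b=0$ and $\tilde a^*\tilde b=2a^*b$. In particular, $\operatorname{Re}\tilde a$ and $\operatorname{Im}\tilde a$ are orthogonal and have length $\|a\|$. Hence the real matrix

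$$G_0=\operatorname{Re}\tilde v\,(\operatorname{Re}\tilde x)^{\mathrm T}+\operatorname{Im}\tilde v\,(\operatorname{Im}\tilde x)^{\mathrm T}$$

has norm $\|v\|$ and maps $\tilde x$ to $\tilde v$.

The real and imaginary parts of $\tilde p$ are orthogonal to those of $\tilde u$. So there are an orthogonal $U$ and an index set $\mathcal I$ such that $U^{\mathrm T}\tilde p$ vanishes outside $\mathcal I$ and $U^{\mathrm T}\tilde u$ vanishes on $\mathcal I$. Put

$$\tilde F=U^{\mathrm T}(F\oplus F)U,\qquad \tilde G=U^{\mathrm T}G_0U,\qquad \tilde M=\phi I+\tilde F,\qquad \tilde N=\phi I-\tilde F.$$

Let $z^{(*)}$ and $w^{(*)}$ be the indicator vectors of $\mathcal I$ and its complement, and set $q=w^{(*)}-\tilde Az^{(*)}$. Then $z^{(*)}$ solves the LCP. Near $z^{(*)}$, the vector $\phi z-w$ is positive on $\mathcal I$ and negative elsewhere. There, successive errors $e,e^+$ obey

$$(\tilde Me^+-\tilde Ne-2\tilde Ge)_i=0\quad(i\in\mathcal I),\qquad(\tilde Me^++\tilde Ne)_i=0\quad(i\notin\mathcal I).$$

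These equations hold for $e=U^{\mathrm T}\tilde x$ and $e^+=\mu e$. For small $\varepsilon$, the required sequence is therefore $z^{(k)}=z^{(*)}+\varepsilon\operatorname{Re}(\mu^kU^{\mathrm T}\tilde x)$. □

**Theorem 3.2.** *Let $\Phi=\phi I$, let $H$ be positive definite, and put $\tau_*=\tau_*(F,\phi)$.*

*(i) If $E$ is $\tau$-Lipschitz in the 2-norm and $\tau<\tau_*$, then the SMMS method is globally linearly convergent.*

*(ii) There is an LCP with a splitting $\tilde F-\tilde G$, where $\tilde F$ is orthogonally similar to $F\oplus F$ and $\|\tilde G\|=\tau_*(\tilde F,\phi)=\tau_*$, for which an SMMS sequence stays at a constant positive distance from a solution. If $\tau_*<\lambda_{\min}(H)$, this solution is unique and the sequence has no limit.*

*Proof.* (i) We may assume $\tau>0$. By (3.5), $\tau<\tau_*$ is exactly (3.3) for the natural representation with $W=V=I$ and $Q=\tau^2I$.

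(ii) Let $(x,\theta)$ attain the minimum in (3.6), and put $\mu=e^{2i\theta}$ and $p=(\mu M+N)x$. Then $\mu$ maximizes $\|\mu Mx+Nx\|$ on the unit circle, so $\mu(Nx)^*Mx$ is real. It follows that

$$p^*(\mu M-N)x=\|Mx\|^2-\|Nx\|^2=2\tau_*\|p\|.$$

Thus Lemma 3.1 applies with $v=\tau_*p/\|p\|$.

By Lemma 2.2, for $\tau>0$ the condition $\tau<\tau_*$ is equivalent to the existence of a positive $h$ satisfying the matrix inequality (3.4) with $r=1$. That inequality holds for $F$ if and only if it holds for $\tilde F$. Hence $\tau_*(\tilde F,\phi)=\tau_*$.

If $\tau_*<\lambda_{\min}(H)$, then $\tilde A+\tilde A^{\mathrm T}$ is positive definite, so the solution is unique. A limit of the sequence would be a second solution. □

The same lemmas apply to the MMS method of [1, 2]. With its scaling constant normalized to $1$, that method reads

$$Mx^{(k+1)}=N|x^{(k)}|+E(z^{(k)}),\qquad z^{(k)}=x^{(k)}+|x^{(k)}|.$$

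**Corollary 3.1.** *Let $\Phi=\phi I$, let $H$ be positive definite, and let $E$ be $\tau$-Lipschitz with $0<\tau<\tau_*(F^{\mathrm T},\phi)$. Then, for every $x^{(0)}$, the MMS iterates $z^{(k)}$ converge R-linearly to the unique solution of (1.1).*

*Proof.* Since $\tau<\lambda_{\min}(H)$, the map $Az+\varphi(z)$ is strongly monotone, so (1.1) has a unique solution [15, Theorem 2.3.3]. The vector $x^{(*)}=(z^{(*)}-w^{(*)}/\phi)/2$ is a fixed point of the MMS method. In Lemma 2.1 take $r=1$ and

$$Y_sx=|x^{(*)}+x|-|x^{(*)}|,\qquad MT_sx=NY_sx+s\big(E(z^{(*)}+x+Y_sx)-E(z^{(*)})\big),$$

$$\Pi_1(x,y,v)=\|v\|^2-\|x\|^2,\qquad \Pi_2(x,y,v)=\|My-Nv\|^2-\tau^2\|x+v\|^2 .$$

Condition (b) is immediate, and (a) holds because $\|M^{-1}N\|=\|NM^{-1}\|<1$.

For (c), let $h$ satisfy (3.4) for $F^{\mathrm T}$, and put $L=\mu M+N$. Make the invertible change of variables $x+v=L^*\xi$, $\mu Mx-Nv=b$. Then $L(v-x)=(\mu M-N)L^*\xi-2b$, and at $(x,\mu x,v)$ we find

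$$\Pi_1+\frac{\Pi_2}{\tau^2h}=\|M^{\mathrm T}\xi\|^2-\|N^{\mathrm T}\xi\|^2-\tau^2h\|\xi\|^2-\frac{\|L^*\xi\|^2}{h}+\frac{\|b-\tau^2h\xi\|^2}{\tau^2h}.$$

This form is positive definite by (3.4) at $\bar\mu$, since $h(\bar\mu)=h(\mu)$. The function $1/(\tau^2h)$ is admissible, so Lemma 2.1 applies. □

We return to the SMMS method and take $F$ symmetric. Given $0<\lambda_1\le\lambda_n$ and $\tau>0$, let $\mathcal C$ be the class of all problems and splittings, of any order, in which $F$ is symmetric with extreme eigenvalues $\lambda_1,\lambda_n$ and $E$ is $\tau$-Lipschitz. All our lower bounds are attained by LCPs. The next three theorems are therefore also exact for the smaller class of [5, Theorem 3.3].

**Theorem 3.3.** *The SMMS method with $\Phi=\phi I$ is globally linearly convergent for every member of $\mathcal C$ if and only if*

$$\tau<\lambda_1\qquad\text{and}\qquad\phi>\tau\,\frac{\lambda_1+\lambda_n}{2\sqrt{\lambda_1\lambda_n}}. \tag{3.7}$$

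*Proof.* For symmetric $F$, the squared denominator in (3.6) is $\phi^2\cos^2\theta+\|Fx\|^2\sin^2\theta$. Its maximum over $\theta$ is $\max\{\phi^2,\|Fx\|^2\}$. The Kantorovich inequality, in its sharp form, states that

$$\min_{\|x\|=1}\frac{x^*Fx}{\|Fx\|}=\frac{2\sqrt{\lambda_1\lambda_n}}{\lambda_1+\lambda_n}.$$

Thus $\tau_*=\min\{\lambda_1,\ 2\phi\sqrt{\lambda_1\lambda_n}/(\lambda_1+\lambda_n)\}$, and Theorem 3.2 gives both implications. □

For fixed $\lambda_1$ and $\tau$, the lower bound on $\phi$ grows like $\sqrt{\lambda_n}$, whereas the bound in [5] grows like $\lambda_n$.

Under (3.7), let $r_*(\phi)$ be the supremum of $\limsup_k\|z^{(k)}-z^{(*)}\|^{1/k}$ over $\mathcal C$ and all initial vectors. Put

$$\alpha(\lambda)=\frac{(1+r)\phi-(1-r)\lambda}{2\tau},\qquad \beta(\lambda)=\frac{(1+r)\lambda-(1-r)\phi}{2\tau},\qquad \chi(y)=y+\sqrt{y^2-1},$$

and write $\alpha_j=\alpha(\lambda_j)$ and $\beta_j=\beta(\lambda_j)$.

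**Theorem 3.4.** *Assume (3.7). Then $r_*(\phi)$ is the least $r\in(0,1)$ for which*

$$\alpha_n\ge1,\qquad\beta_1\ge1,\qquad\beta_n\le\beta_1\,\chi(\alpha_1)\chi(\alpha_n). \tag{3.8}$$

*This factor is attained by an LCP in $\mathcal C$.*

*Proof.* The numbers $\alpha_j,\beta_j$ increase strictly with $r$, and $\beta_n/\beta_1$ does not increase while $\beta_1>0$. So if (3.8) holds at some $r$, it holds strictly at every larger $r\le1$. At $r=1$, its strict form is equivalent to (3.7). It fails for small $r$, because $\alpha_1+\beta_1=r(\phi+\lambda_1)/\tau$. Hence a least value $\bar r\in(0,1)$ exists, and one of the three relations is an equality at $\bar r$.

We use $rM+N=2\tau\alpha(F)$, $rM-N=2\tau\beta(F)$ and the functions

$$\Delta_+(\lambda,\nu)=2\alpha\beta\nu-\nu^2-\alpha^2,\qquad \Delta_-(\lambda,\nu)=2\alpha\beta\nu-\nu^2-\beta^2 .$$

For $\alpha,\beta\ge1$, they are nonnegative exactly when

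$$\nu\in[\alpha/\chi(\beta),\ \alpha\chi(\beta)]\qquad\text{and}\qquad\nu\in[\beta/\chi(\alpha),\ \beta\chi(\alpha)], \tag{3.9}$$

respectively.

*Lower bound.* Let $r=\bar r$, and let $x_1,x_n$ be real unit eigenvectors of $F$ for $\lambda_1,\lambda_n$. We choose the data of Lemma 3.1 as follows.

- If $\beta_1=1$, take $\mu=r$, $x=x_1$ and $v=\tau x$. Then $u=0$.
- If $\alpha_n=1$, take $\mu=-r$, $x=x_n$ and $v=-\tau x$. Again $u=0$.
- Otherwise, $\nu:=\beta_1\chi(\alpha_1)=\beta_n/\chi(\alpha_n)$ lies in $[\beta_1,\beta_n]$, and $\Delta_-(\lambda_j,\nu)=0$ for $j=1,n$. Choose a real unit vector $x$ in the span of $x_1,x_n$ with $\|\beta(F)x\|=\nu$. Then $x^{\mathrm T}\alpha(F)\beta(F)x=\nu$. With $\mu=-r$ and $v=-\tau\beta(F)x/\nu$, we get $p^*u=4\tau^2\big(x^{\mathrm T}\alpha(F)\beta(F)x-\nu\big)=0$.

In each case $\|v\|=\tau$, so Lemma 3.1 gives an LCP in $\mathcal C$ with factor $\bar r$.

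*Upper bound.* Fix $r\in(\bar r,1)$. Since (3.8) is strict, it remains true when $\tau$ is replaced by some $\tau'>\tau$. For the rest of the proof, define $\alpha$ and $\beta$ with $\tau'$. Put

$$\gamma=\frac{1+r}{1-r},\qquad \nu_+=\min\{\alpha_1\beta_1,\alpha_n\beta_n\}.$$

We have $\beta_n-\beta_1=\gamma(\alpha_1-\alpha_n)$, and $a+b-1\le ab$ for $a,b\ge1$. Therefore

$$\alpha_1\le\alpha_n+\beta_n-1\le\alpha_n\beta_n,\qquad \beta_n\le\gamma(\alpha_1+\beta_1-1)\le\gamma\alpha_1\beta_1 .$$

The first estimate gives $\alpha_j\le\nu_+\le\alpha_j\beta_j$, so $\Delta_+(\lambda_j,\nu_+)\ge0$ for $j=1,n$.

By the third relation in (3.8), the intervals for $\Delta_-$ in (3.9) at $\lambda_1$ and $\lambda_n$ intersect. Their intersection has left end at most $\beta_n\le\gamma\nu_+$ and right end at least $\nu_+$. It therefore contains some $\nu_-\in[\nu_+,\gamma\nu_+]$.

For $\nu>0$, both $\Delta_\pm$ are concave in $\lambda$. Hence $\Delta_\pm(\lambda,\nu_\pm)\ge0$ on all of $[\lambda_1,\lambda_n]$.

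For $\mu=re^{it}$, put $c=\cos(t/2)$, $s=\sin(t/2)$ and

$$\nu=c^2\nu_++s^2\nu_-=\frac{(1+r)^2\nu_+-(1-r)^2\nu_-}{4r}+\frac{\nu_--\nu_+}{4r}\,|\mu-1|^2 .$$

This is a multiplier, since $\nu_+\le\nu_-<\gamma^2\nu_+$. Convexity of $\nu^2$ gives

$$2\alpha\beta\nu-\nu^2-c^2\alpha^2-s^2\beta^2\ge c^2\Delta_+(\lambda,\nu_+)+s^2\Delta_-(\lambda,\nu_-)\ge0 .$$

Also, $|\mu(\phi+\lambda)+\phi-\lambda|^2=4\tau'^2(c^2\alpha^2+s^2\beta^2)$. With $h=2\nu$ we conclude that

$$r^2(\phi+\lambda)^2-(\phi-\lambda)^2=4\tau'^2\alpha\beta>h\tau^2+h^{-1}|\mu(\phi+\lambda)+\phi-\lambda|^2 .$$

Diagonalizing $F$ gives (3.4) with $K=N$, $W=V=I$ and $Q=\tau^2I$. Theorem 3.3 and Remark 3.1 show that $r_*(\phi)\le r$. Letting $r\downarrow\bar r$ finishes the proof. □

The equation $\beta_1=1$ is equivalent to $r=r_1(\phi)$, where

$$r_1(\phi)=1-\frac{2(\lambda_1-\tau)}{\phi+\lambda_1}.$$

For this value of $r$,

$$\alpha_1=1+\frac{\phi-\lambda_1}{\tau},\quad \alpha_n=\frac{\phi(\phi+\tau)-(\lambda_1-\tau)\lambda_n}{\tau(\phi+\lambda_1)},\quad \beta_n=1+\frac{(\phi+\tau)(\lambda_n-\lambda_1)}{\tau(\phi+\lambda_1)}. \tag{3.10}$$

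**Theorem 3.5.** *Let $0<\tau<\lambda_1$. Let $\phi_{\rm opt}$ be the least $\phi>0$ for which the numbers (3.10) satisfy $\alpha_n\ge1$ and $\beta_n\le\chi(\alpha_1)\chi(\alpha_n)$. Then $\phi_{\rm opt}$ minimizes $r_*$ over the region (3.7), and*

$$r_*(\phi_{\rm opt})=r_1(\phi_{\rm opt}),\qquad \lambda_1\lambda_n-\tau(\lambda_n-\lambda_1)\le\phi_{\rm opt}^2\le\lambda_1\lambda_n .$$

*For fixed $\lambda_1$ and $\tau$, we have $\phi_{\rm opt}^2/\lambda_n\to\lambda_1-\frac34\tau$ as $\lambda_n\to\infty$.*

*Proof.* The condition $\alpha_n\ge1$ is equivalent to the stated lower bound on $\phi^2$. It implies $\phi\ge\lambda_1$ and $0<r_1(\phi)<1$. At $\phi=\sqrt{\lambda_1\lambda_n}$, we have $\alpha_n=\phi/\lambda_1\ge1$ and $\beta_n=\alpha_1\alpha_n$, so both conditions hold. Hence $\phi_{\rm opt}$ exists and obeys the two bounds.

Since (3.8) holds at $\phi_{\rm opt}$ with $r=r_1(\phi_{\rm opt})$, it holds strictly with $r=1$. Thus $\phi_{\rm opt}$ satisfies (3.7), and Theorem 3.4 gives $r_*(\phi_{\rm opt})=r_1(\phi_{\rm opt})$.

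Now take any $\phi$ satisfying (3.7), and fix $r=r_*(\phi)$. Increase the parameter to the value $\phi'\ge\phi$ at which $\beta_1=1$. Meanwhile $\alpha_n$ increases, and $\Gamma=\log\big(\beta_1\chi(\alpha_1)\chi(\alpha_n)/\beta_n\big)$ satisfies

$$\frac{2\tau}{1+r}\,\frac{d\Gamma}{d\phi}=\frac1{\sqrt{\alpha_1^2-1}}+\frac1{\sqrt{\alpha_n^2-1}}-\frac{\alpha_1-\alpha_n}{\beta_1\beta_n}.$$

Wherever $\Gamma<0$, we have $\beta_n>\alpha_1\alpha_n$. The last fraction is then less than $1/\alpha_n$, and the derivative is positive. Since $\Gamma$ starts nonnegative, it stays nonnegative. So (3.8) holds at $\phi'$ with $r=r_1(\phi')$. It follows that $\phi'\ge\phi_{\rm opt}$ and $r_*(\phi)\ge r_1(\phi_{\rm opt})$.

Finally, put $y=\phi^2/\lambda_n\in[\lambda_1-\tau,\lambda_1]$. From (3.10) and $\chi(a)=2a+O(1)$,

$$\frac{\chi(\alpha_1)\chi(\alpha_n)}{\beta_n}=\frac{4(y-\lambda_1+\tau)}{\tau}+O(\lambda_n^{-1/2}),$$

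uniformly where $\alpha_n\ge1$. For each fixed $y>\lambda_1-\tau$, the condition $\alpha_n\ge1$ holds for large $\lambda_n$. The leading term equals $1$ at $y=\lambda_1-\frac34\tau$, which proves the limit. □

The upper bound $\sqrt{\lambda_1\lambda_n}$ is the classical parameter for modulus methods [1, 16]. Theorem 3.5 recovers it as $\tau\to0$.

## 4. Numerical examples

The values in this section come from the formulas above, not from runs of the method.

**Example 4.1.** Let $n=99$, $A=F=10^4\operatorname{tridiag}(-1,2,-1)$, $G=0$ and $\varphi_i(z_i)=\sin z_i+q_i$. This problem belongs to the class of [5], with $\bar\psi_i=\tau=1$ and

$$\lambda_1=4\cdot10^4\sin^2\frac{\pi}{200}\approx9.869,\qquad\lambda_n=4\cdot10^4-\lambda_1 .$$

For $\phi\le2\cdot10^4$,

$$\delta_1=\delta_2=\sigma_1=\sigma_2=\frac{\lambda_n-\phi+2}{\lambda_1+\phi}.$$

For $\sigma_1$ and $\sigma_2$, the suprema are attained at $\Psi=I$. The matrix in $\delta_1$ and $\delta_2$ is $M^{-1}((4\cdot10^4-\phi+2)I-A)$, and the positive eigenvector of $A$ is its Perron vector.

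Table 1 compares the resulting regions. It also lists the condition obtained by adapting Bai's norm estimate [1] to (2.1).

**Table 1.** Parameters for which convergence is guaranteed in Example 4.1.

| Condition | Lower end of the range of $\phi$ |
|---|---|
| Any of the four conditions of [5] | $\approx19991.1$ |
| $\Vert NM^{-1}\Vert+2\tau\Vert M^{-1}\Vert<1$ | $\approx195.6$ |
| Theorem 3.3 | $1/\sin(\pi/100)\approx31.84$ |

At the quasi-optimal parameter $\phi=2\cdot10^4$ of [5], the worst-case factor over $\mathcal C$ is at least $r_1(\phi)>0.9991$. Theorem 3.5 gives $595<\phi_{\rm opt}<629$ and $r_*(\phi_{\rm opt})<0.9723$. The worst-case rate $-\log r_*$ thus improves more than thirtyfold.

**Example 4.2.** This example, in which $\varphi$ is not componentwise, shows that Theorem 3.1 reaches beyond contraction in any norm. Let $\phi=3$, $G=0$ and

$$A=F=\begin{pmatrix}13&-12\\-12&13\end{pmatrix},\qquad B=\frac7{10}\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

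Put $z'=(-1,1)^{\mathrm T}$ and $\tau=\|B\|=0.7\sqrt2<1$. Define $E(z)=Bz$ on the disc of radius $\frac12$ about $z'$, and $E(z)=XBXz$ on the disc of radius $\frac12$ about $Xz'$.

On both discs $\|E\|\le\tau/2$, and the distance between the discs exceeds $1$. So $E$ is $\tau$-Lipschitz on their union. By Kirszbraun's theorem [17], it extends to $R^2$ with the same constant. Set $\varphi=-E$. Since $\lambda_1=1$, $\lambda_n=25$ and $3>2.6\,\tau$, Theorem 3.3 gives global linear convergence.

On the other hand, $Nz'+E(z')=(22,-22)^{\mathrm T}$. The Jacobians of $T$ at $z'$ and $Xz'$ are therefore $D$ and $XDX$, where

$$D=M^{-1}\big(\operatorname{diag}(1,-1)N+2B\big)=\frac1{140}\begin{pmatrix}-352&418\\-369&401\end{pmatrix}.$$

Their product $XDX\cdot D$ is $(XD)^2$. The characteristic polynomial of $XD$ is $\mu^2-\frac7{20}\mu-\frac{187}{280}$, which equals $-\frac1{56}$ at $\mu=1$. Hence $\rho((XD)^2)>1$, and $T$ is not nonexpansive in any norm on $R^2$.

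## 5. Concluding remarks

Theorem 3.1 contains the convergence conditions of [5] and needs neither a componentwise nonlinearity nor an assumption of unique solvability. For a scalar parameter and $F+F^{\mathrm T}$ positive definite, its threshold is attained by linear problems. In the worst case, a Lipschitz nonlinearity is then no more harmful to convergence than a matrix of the same norm. For symmetric $F$, the same is true of the convergence factor.

The sharpness statements concern classes of problems, and a particular problem may converge outside the stated regions. We have not determined the exact factor for nonsymmetric $F$, or the best non-scalar $\Phi$.
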